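\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\win}{|_{[\tau,t]}}
\newcommand{\ak}{\mathcal{A}_k}
\newcommand{\bs}{\mathcal{B}_{\mathrm{S}}}

\title{\LARGE \bf A short proof of exact decentralized state estimation\\ for chain-decomposable machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exactness theorem of Bajcinca, Kouhi, Nenchev and Raisch for decentralized set-valued state estimation is given a short proof from the definitions. The theorem concerns a state machine whose transition relation splits into non-deterministic chains, observed by coarse sensors that individually identify the chain and jointly identify the symbol. It asserts that intersecting the local estimates, or the local predictions, recovers the monolithic ones. We select one run of the machine per sensor and observe that these runs must coincide on the observation window. This single argument covers both estimation and prediction, and it needs no recursion for state sets and no calculus of injective set-valued maps.
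\end{abstract}

\section{Introduction}

A set-valued estimator returns all states that a system may occupy, given a string of measurements. Its cost can be spread over several estimators, each reading a coarsened version of the string, whose results are then intersected. The true state is never lost in this way. Spurious states may survive, however, because different estimators can accept the same state on the evidence of different runs of the system. Bajcinca, Kouhi, Nenchev and Raisch \cite[Theorem~1]{BKNR} showed that no spurious state survives if the transition relation splits into ``non-deterministic chains'', each sensor identifies the chain, and the sensors together identify the symbol.

This note proves their theorem by examining those runs directly. They meet in the accepted state. One chain axiom then makes their earlier states in the window equal, and the other makes their symbols equal. Hence a single run satisfies all sensors at once. The original proof works instead with a recursion for sets of states. So does the only other proof we know, due to Bajcinca and Kouhi \cite[Section~III-C]{BK}, which is the closest to ours. It already contains the insight that distinct candidate strings cannot predict the same state. According to \cite{BK}, the case of deterministic input/output machines with injective transition functions goes back to \cite{RMBGN}. Recovering a path from its labels and its endpoint is also a standard device, familiar from left-resolving labeled graphs in symbolic dynamics \cite{LM}. Our contribution is the shorter argument, and no result of these works is assumed in it.

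Section~\ref{sec:pre} defines machines and their state sets. Section~\ref{sec:dec} describes the decentralized scheme and contains the proof, followed by two corollaries and an example on the role of the hypotheses. Section~\ref{sec:cmp} identifies the steps of the earlier proofs that have been removed.

The notation mostly follows \cite{BKNR}. Spaces are written in capitals, their elements in Greek letters, and signals on $\mathbb{N}_0$ in lowercase Latin letters. Intervals consist of integers, and $w\win$ is the string $w(\tau)\ldots w(t)$, where $0\le\tau\le t$.

\section{Preliminaries}
\label{sec:pre}

\subsection{Machines \& runs}

Let $P=(X,W,\Delta,X_0)$ be a state machine, with states $X$, a finite set $W$ of external symbols, transitions $\Delta\subseteq X\times W\times X$ and initial states $X_0\subseteq X$. A \emph{run} of $P$ is a pair of signals $(w,x)$ with $x(0)\in X_0$ and
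\[
(x(s),w(s),x(s+1))\in\Delta\qquad(s\in\mathbb{N}_0).
\]
The set $\bs$ of all runs is the full behavior of $P$. In \cite{BKNR}, $P$ is non-blocking and $X_0=X$. We need neither assumption.

\subsection{Estimates \& predictions}

The \emph{estimate} and the \emph{prediction} for a string $w\win$ are
\begin{align*}
\chi(w\win)&:=\{x(t);\ (w',x)\in\bs,\ w'\win=w\win\},\\
\rho(w\win)&:=\{x(t{+}1);\ (w',x)\in\bs,\ w'\win=w\win\}.
\end{align*}
They differ only in the instant at which the state is read. We call this instant $t^*$, so that $t^*=t$ for estimates and $t^*=t+1$ for predictions, and we treat both cases together.

\section{Decentralized scheme}
\label{sec:dec}

\subsection{Decomposition of the signal space}

The sensors are modeled by \emph{aggregation functions} $\ak:W\to V_k$, $k\in\{1,\dots,p\}$, which act on strings and signals symbol by symbol. They are called \emph{consistent} if
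\begin{equation}\label{eq:cons}
\ak(\omega')=\ak(\omega)\ \text{for all }k\quad\Rightarrow\quad\omega'=\omega.
\end{equation}

\subsection{Distributed machines}

The $k$-th distributed machine is $P_k=(X,V_k,\Delta_k,X_0)$ with
\[
\Delta_k:=\{(\xi,\ak(\omega),\xi');\ (\xi,\omega,\xi')\in\Delta\}.
\]
Its estimates and predictions are denoted by $\chi_k$ and $\rho_k$. The scheme is \emph{exact} if, for every string $w\win$ and with $v_k\win:=\ak(w\win)$,
\begin{subequations}\label{eq:exact}
\begin{align}
\cap_{k=1}^p\chi_k(v_k\win)&=\chi(w\win),\label{eq:chi}\\
\cap_{k=1}^p\rho_k(v_k\win)&=\rho(w\win).\label{eq:rho}
\end{align}
\end{subequations}

Applying the definition of $\Delta_k$ at each instant shows that the runs of $P_k$ are precisely the pairs $(\ak(w'),x)$ with $(w',x)\in\bs$. Thus a state $\xi$ lies in the $k$-th set on the left of \eqref{eq:exact} if and only if $P$ has a run $(w_k,x_k)$ with
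\begin{equation}\label{eq:wit}
x_k(t^*)=\xi,\qquad \ak(w_k\win)=\ak(w\win).
\end{equation}
A run that places $\xi$ in the right-hand side of \eqref{eq:exact} satisfies \eqref{eq:wit} for every $k$. The inclusions ``$\supseteq$'' therefore always hold.

\subsection{Chains \& exactness}

\begin{definition}[\cite{BKNR}]\label{def:chain}
A set $\delta\subseteq\Delta$ is a \emph{non-deterministic chain} if any two of its transitions $(\xi,\omega,\eta)$ and $(\xi',\omega',\eta')$ satisfy
\[
\text{(i)}\ \ \xi=\xi'\Rightarrow\omega=\omega',\qquad
\text{(ii)}\ \ \eta=\eta'\Rightarrow\xi=\xi'.
\]
The machine $P$ is \emph{chain-decomposable} if $W$ has a partition into \emph{blocks} $\Omega_1,\dots,\Omega_r$ such that each $\delta_j:=\Delta\cap(X\times\Omega_j\times X)$ is a non-deterministic chain.
\end{definition}

The sensors of \cite{BKNR} are built block by block. On each $\Omega_j$, take any consistent functions $\mathcal{A}_{j,k}:\Omega_j\to V_{j,k}$, $k\in\{1,\dots,p\}$, and put
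\begin{equation}\label{eq:blocks}
V_k:=\textstyle\bigsqcup_{j=1}^r V_{j,k},\qquad \ak|_{\Omega_j}:=\mathcal{A}_{j,k}.
\end{equation}
The union is disjoint, as in \cite[Section~III-C]{BKNR}, where the preimage of each aggregate symbol lies in a single block. So two symbols with the same image under \emph{one} $\ak$ lie in the same block. If they have the same image under \emph{all} $\ak$, they are equal by consistency on that block, which gives \eqref{eq:cons}.

We now prove the inclusions ``$\subseteq$'' in \eqref{eq:exact} for such a machine and such sensors.

\begin{proof}
Let $\xi$ lie in the intersection, and for each $k$ choose a run $(w_k,x_k)$ satisfying \eqref{eq:wit}. For $s\in[\tau,t]$, every $w_k(s)$ lies in the block of $w(s)$, so the $p$ transitions
\[
(x_k(s),\,w_k(s),\,x_k(s+1)),\qquad k\in\{1,\dots,p\},
\]
belong to one chain. The states $x_k(t^*)$ all equal $\xi$. Applying (ii) at $s=t^*-1$, then at $s=t^*-2$, and so on while $s\ge\tau$, gives $x_1=\dots=x_p$ on $[\tau,t^*]$. By (i), then, $w_1=\dots=w_p$ on $[\tau,t]$. Hence, for every $k$,
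\[
\ak(w_1\win)=\ak(w_k\win)=\ak(w\win),
\]
and \eqref{eq:cons} yields $w_1\win=w\win$. The run $(w_1,x_1)$ thus places $\xi$ in the right-hand side of \eqref{eq:exact}.
\end{proof}

Both inclusions are now established, and with them the main result of \cite{BKNR}.

\begin{theorem}\label{thm:main}
If $P$ is chain-decomposable and the aggregation functions are assembled by \eqref{eq:blocks} from consistent functions on its blocks, then \eqref{eq:chi} and \eqref{eq:rho} hold for all $0\le\tau\le t$ and all strings $w\win$.
\end{theorem}

The input/output case \cite[Corollary~1]{BKNR} follows at once.

\begin{corollary}[I/S/- machines]
Let $W=U\times Y$, and let $f:X\times U\to2^X$ and $h:X\times U\to Y$ satisfy
\[
(\xi,(\mu,\nu),\xi')\in\Delta\ \Leftrightarrow\ \xi'\in f(\xi,\mu),\ \nu=h(\xi,\mu).
\]
Assume that, for each $\mu$, the sets $f(\xi,\mu)$, $\xi\in X$, are pairwise disjoint. If $\mathcal{C}_1,\dots,\mathcal{C}_p$ are consistent functions on $Y$, then the scheme with $\ak(\mu,\nu):=(\mu,\mathcal{C}_k(\nu))$ is exact.
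\end{corollary}

\begin{proof}
Take the blocks $\{\mu\}\times Y$. Condition (i) holds because $h$ is single-valued, and (ii) is the disjointness assumption. Each $\ak$ retains $\mu$, so it has the form \eqref{eq:blocks}.
\end{proof}

In the proof of Theorem~\ref{thm:main}, equality of states served only to obtain equality of symbols. The same lines therefore give the extension to quotient machines, which is stated in \cite[Theorem~2]{BK} for a particular quotient.

\begin{corollary}[Quotients]
Let $\mathcal{Q}:X\to Z$ be a map such that the machine on $Z$ with transitions
\[
\{(\mathcal{Q}(\xi),\omega,\mathcal{Q}(\xi'));\ (\xi,\omega,\xi')\in\Delta\}
\]
is chain-decomposable. If the $\ak$ are assembled by \eqref{eq:blocks} from consistent functions on its blocks, then the scheme for $P$ itself is exact.
\end{corollary}

\begin{proof}
Choose the runs $(w_k,x_k)$ of $P$ as before, and apply (ii) and (i) to the pairs $(w_k,\mathcal{Q}\circ x_k)$. This again gives $w_1=\dots=w_p$ on $[\tau,t]$, and the rest is unchanged.
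\end{proof}

\emph{Example 1:}
Besides consistency, the proof uses (i), (ii) and the disjointness in \eqref{eq:blocks}. None of these three can simply be dropped from Theorem~\ref{thm:main}. Let $W=\{a,b,c\}$, let $\mathcal{A}_1$ merge only $a$ and $b$, and let $\mathcal{A}_2$ merge only $a$ and $c$. These functions are consistent. Consider the transition relations
\begin{align*}
\Delta'&=\{(1,a,1),(2,b,2),(2,c,2)\}&&\text{on }\{1,2\},\\
\Delta''&=\{(1,a,1),(2,b,2),(3,c,2)\}&&\text{on }\{1,2,3\},
\end{align*}
with all states initial. For the string $w|_{[0,0]}=a$, both machines have $\rho(a)=\{1\}$, whereas each local prediction equals $\{1,2\}$. With the single block $W$, the relation $\Delta'$ violates only (i), and $\Delta''$ violates only (ii). With three singleton blocks, $\Delta'$ splits into chains, and only the disjointness in \eqref{eq:blocks} is violated.

\section{Comparison with the earlier proofs}
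\label{sec:cmp}

Both earlier proofs rest on two preparations. The first is the recursion
\[
\rho(w\win)=\hat\rho_{w(t)}\big(\rho(w|_{[\tau,t-1]})\cap\chi(w(t))\big),
\]
where $\hat\rho_\omega$ maps a set of states to the set of its $\omega$-successors. The second restates Definition~\ref{def:chain} as ``absolute injectivity'' of certain set-valued maps, which lets these maps commute with intersections.

In \cite{BKNR}, each local prediction is then expanded as a union over preimage strings. The intersection is distributed into a $p$-fold union, terms with a wrong last symbol are discarded, and the remainder is reassembled into a recursion on a shorter window. This derivation is written out for \eqref{eq:rho} only. In \cite{BK}, the $p$-fold union is avoided. The recursion is unrolled for two distinct candidate strings, back to the last position where they differ, to show that their predictions are disjoint. This yields \eqref{eq:rho}. A second computation, with a separate case $\tau=t$, deduces \eqref{eq:chi}.

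The proof in Section~\ref{sec:dec} also moves backwards in time, but it uses neither preparation and computes no intermediate state set. Its only induction propagates an equality of points. That induction involves (ii) alone, because the states of the runs can be matched before their symbols are known to agree. Condition (i) and consistency are applied afterwards, instant by instant. Finally, starting at $t$ instead of $t+1$ changes nothing, so estimates need no second argument.

\section{Conclusions}

For a chain-decomposable machine with consistent sensors that each identify the chain, runs that justify the same state for different sensors coincide on the observation window. Exact estimation and exact prediction both follow directly from this fact. The argument allows blocking states and arbitrary initial sets, and it carries over to machines with a chain-decomposable quotient when the sensors are built from the blocks of that quotient.

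\end{document}
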